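# Credible Two-Round Auctions When the Auctioneer Can Default: Exact Compensation for MHR Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deferred Revelation Auction of Ferreira and Weinberg is a truthful, revenue-optimal, two-round auction over private channels. It fines buyers who go silent, and it is credible when values are independent and MHR. Its analysis never lets the *auctioneer* go silent on a buyer who is owed the item. We let him do so at a finite price. He can then overbook: promise the item to several buyers, keep the best sale, and compensate the others.

We determine exactly how much compensation deters this. Suppose that fines are at least the Myerson reserve, and that a buyer with reserve $r$ is owed $L(r)$, where $L$ is nondecreasing. The auction is credible for all MHR instances if and only if $\eta:=L(0+)$ is positive and $L(r)\ge \eta+r\ln^+\frac{r}{e\eta}$ for every $r$. In particular, no multiple of the reserve suffices. If all reserves are at most $R$, the least flat compensation is $R/e$.

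For i.i.d. MHR buyers whose density is nonincreasing above the reserve, no compensation is needed, and the density condition cannot be dropped. For i.i.d. $\alpha$-strongly regular buyers with $0<\alpha<1$, the best guarantee that holds for every number of buyers is that cheating multiplies revenue by at most $1/\alpha$.

## 1 Introduction

An auction is *credible* if the auctioneer cannot profit from deviations that no single buyer can detect [AL20]. Akbarpour and Li showed that credibility, truthfulness and optimal revenue together require unboundedly many rounds. Ferreira and Weinberg [FW20] escaped this with cryptographic commitments. In their Deferred Revelation Auction (DRA), buyers commit to bids and then open them, and anyone who fails to open pays a fine. For MHR values, a fine equal to the reserve makes DRA credible.

The fine exists because a participant can always stop responding. The auctioneer can stop responding too, but [FW20] exclude this as a detectable deviation. The exclusion matters: their proof starts from the fact that at most one buyer ever expects to win. In effect, a buyer's silence has a finite price and the auctioneer's silence has an infinite one. We ask what the auctioneer's price must be.

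One might expect the answer to be zero. Commitments still force him to quote each buyer a price that does not depend on her own bid, and it is not obvious what he gains by turning a paying buyer away. The following discrete illustration shows that he can gain.

**Example 1.1.** Two buyers independently have values $1,2,4$ with probabilities $\frac12,\frac14,\frac14$. Their virtual values are $0,0,4$, so the optimal auction earns $28/16$. Instead, quote buyer 2 the price $4$ if $v_1=4$, and $1$ otherwise. Quote buyer 1 the price $2$ if $v_2=4$, and $4$ otherwise. Sell at the highest accepted price. The revenue is $4$ when $v_1=4$, is $2$ at the profile $(2,4)$, and is $1$ elsewhere. Its expectation is $29/16$.

So Myerson's revenue does not bound an auctioneer who can overbook. We say that he *defaults* on a buyer when he abandons her after she has opened her bid, and we charge him a compensation for each default. The compensation may be a contractual payment, or the expected cost of being exposed. Zero compensation describes a market in which only the served buyer checks her transcript.

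Our results are in the model of [FW20]: independent values, private channels, and idealized non-malleable commitments. Fines are at least the reserve in all positive results, and are arbitrary in all negative ones.

- A compensation $L(r)$ that is nondecreasing in the buyer's own reserve makes DRA credible for all MHR instances exactly when $\eta=L(0+)>0$ and $L(r)\ge\eta+r\ln^+\frac r{e\eta}$ for all $r$ (Theorem 3.4). For reserves at most $R$, the least flat compensation is $R/e$ (Corollary 3.5).
- For i.i.d. MHR buyers whose density is nonincreasing above the reserve, DRA is credible with zero compensation (Theorem 3.6). This covers uniform and exponential values. For smooth distributions the condition reads $1\le\varphi'\le2$, and the constant $2$ cannot be raised (Theorem 3.7).
- For arbitrary MHR buyers, free defaults multiply revenue by at most $e/(e-1)$ (Proposition 3.8).
- For i.i.d. $\alpha$-strongly regular buyers with $0<\alpha<1$, compensation equal to the reserve limits the gain to a factor $1/\alpha$. No finite fines and compensation do better for every number of buyers (Theorem 3.9).

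The first result strengthens the main theorem of [FW20], which is the case $L=\infty$. The last shows that their $\varepsilon$-credibility theorem for $\alpha$-strongly regular buyers depends on that infinity.

### 1.1 Brief Technical Overview

The basic attack needs no fake bids. The auctioneer opens one buyer first. If her bid is very high, she will almost surely accept her price, so he loses almost nothing by hiding her from a second buyer. If the second buyer then accepts her reserve, he holds two sales and may choose between them. For exponential values the worth of this option has a closed form, and it produces the term $r\ln r$.

For the positive results, it is no longer true that each buyer's expected payment is at most her expected virtual surplus. We instead charge the auctioneer a *shadow cost* for the item, which depends on the whole value profile, and then bound his profit from each buyer separately. Without defaults, any cost between the top two virtual values would do. With defaults, a high cost makes abandoning the winner look attractive, and a low cost makes underpricing the runner-up look attractive. We show that the second-highest virtual value plus $\eta$, capped at the highest, balances the two and matches the attack exactly. The i.i.d. result needs a different cost, which uses the density at the second-highest value.

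### 1.2 Related Work

The closest work is [FW20], whose model we adopt. Two of our attacks build on theirs. Cheating one buyer only after seeing a very high bid from another appears in their Theorem 4.4, and the ladder of fake bids in Section 7 comes from their Appendix E.

Later work obtains credibility for general distributions with a bounded expected number of rounds [EFW22], for $\alpha$-strongly regular distributions with public broadcast [CFK24], and for matroids on a public ledger [GZ25]. The last paper also shows that the fine for MHR buyers cannot be lowered. These papers size the penalty for concealing a *bid*, and none lets the auctioneer abandon a real winner. Our attacks show different buyers different commitments, so they are specific to private channels.

Deterring detectable cheating with a finite penalty is the idea behind covert security [AuL10], and behind protocols that fine a party who aborts [BK14]. Overbooking and costly cancellation have been studied in online allocation [BHK09, EFN18]. There, cancellation hedges against later arrivals. Here all buyers are present, and cancellation relaxes the requirement that prices be mutually consistent.

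Our shadow costs are Lagrange multipliers on the supply constraint, a standard device. The proof of Proposition 3.8 ends with the usual correlation-gap calculation [Yan11].

### 1.3 Roadmap

Section 2 recalls the model. Section 3 defines defaults, proves two basic lemmas, and states the results. Section 4 gives the overbooking attack, and Section 5 proves the matching positive result. Sections 6 and 7 treat free defaults and $\alpha$-strongly regular distributions. Appendix A extends the main positive result to matroids.

## 2 Preliminaries

### 2.1 Auctions

There is one item and there are $n$ buyers, with independent values $v_i\sim D_i$. The auctioneer knows $n$ and $D=\times_iD_i$. Each buyer knows her own value and distribution, and communicates only with the auctioneer. We write $\mathrm{Rev}(D)$ for the revenue of the optimal auction.

For a fine function $f$, buyer $i$ experiences $\mathrm{DRA}(f)$ as follows [FW20].

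- **Round 1.** She sends a commitment to her bid. She receives a list of other commitments, each labelled with a distribution. Let $m_i$ be the length of the list, counting her own commitment.
- **Round 2.** She opens her commitment and is sent openings of those on her list. A commitment left unopened is *concealed*.
- **Resolution.** She is owed the item if she wins Myerson's auction against the opened bids with their labels. She then pays her threshold price, and receives $f(m_i,D_i)$ for each concealed commitment.

With an honest auctioneer, truthful bidding is an ex-post Nash equilibrium and earns $\mathrm{Rev}(D)$. Buyers are truthful throughout the paper.

### 2.2 Computational Assumptions

As in [FW20], commitments are perfectly hiding, and the auctioneer is limited to *reasonable* deviations. This means that a commitment can be opened only to the message from which its creator computed it, which idealizes binding and non-malleability. A buyer rejects a copy of her own commitment.

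Within these limits the auctioneer may invent, withhold, relabel or conceal commitments. He may also have one buyer open before he chooses another buyer's list.

### 2.3 Virtual Values

Each distribution is supported on an interval $[a,b)\subseteq[0,\infty)$. It has a right-continuous density $g$ that is positive on $(a,b)$. We write $Q(v)$ for the probability of exceeding $v$, $h=g/Q$ for the hazard rate, and $\varphi(v)=v-1/h(v)$ for the virtual value. The reserve is $r(D)=\inf\{v:\varphi(v)\ge0\}$, and $r_i=r(D_i)$. We use $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$.

A distribution is *$\alpha$-strongly regular* if $\varphi(v')-\varphi(v)\ge\alpha(v'-v)$ whenever $v'\ge v$. It is *MHR* if this holds with $\alpha=1$, that is, if $h$ is nondecreasing. For $\alpha>0$ the mean is finite, and

$$\varphi(v)\ge\alpha(v-r)\qquad\text{for }v\ge r.\tag{1}$$

In particular, an MHR distribution has $h(v)\ge1/r$ for all $v\ge r$.

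**Theorem 2.1** ([Mye81]). *Let the distributions be $\alpha$-strongly regular with $\alpha>0$. For every $p\ge a$,*

$$\mathbb E[\varphi(v)\,I(v>p)]=p\,Q(p).\tag{2}$$

*Hence a truthful auction that charges threshold prices earns its expected virtual surplus, and $\mathrm{Rev}(D)=\mathbb E[\max_i\varphi_i(v_i)^+]$.*

## 3 Deferred Revelation with Defaults

**Definition 3.1.** After buyer $i$ has opened her commitment, the auctioneer may *default* on her. She then gets no item and pays nothing, and he pays a compensation $L_i\ge0$, which is fixed before the auction. Every other buyer who has opened must see a transcript and an outcome consistent with $\mathrm{DRA}(f)$. Dropping a buyer before she opens is free.

The auction is *credible with compensation* $(L_i)$ if no reasonable deviation earns more than $\mathrm{Rev}(D)$ in expectation, net of fines and compensation. It is *$\varepsilon$-credible with compensation* $(L_i)$ if none earns more than $\mathrm{Rev}(D)/(1-\varepsilon)$.

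A buyer can refuse any outcome that contradicts her transcript, so we count every inconsistency as a default. The safe deviations of [FW20] never default. An honest auctioneer never defaults either, so compensation does not affect truthfulness or optimality. As in [FW20], we do not model how transfers are enforced.

Let $x_i\in\{0,1\}$ indicate that buyer $i$ is served, and let $P_i$ be the auctioneer's net receipts from her. The first lemma uses the "effective commitment" of [FW20].

**Lemma 3.2.** *Let $f(m,D_i)\ge r_i$ for all $m$ and $i$. Every reasonable deviation has random thresholds $\beta_i\in[r_i,\infty]$, with $v_i$ independent of $(\beta_i,v_{-i})$, such that almost surely:*

1. *If $v_i>\beta_i$, then either $x_i=1$ and $P_i\le\beta_i$, or $x_i=0$ and $P_i=-L_i$.*
2. *Otherwise, either $x_i=0$ and $P_i\le0$, or $x_i=1$, $v_i\ge r_i$ and $P_i\le v_i-r_i$.*

*Proof.* Let $\beta_i$ be the threshold that buyer $i$ would face if every openable commitment on her list were opened. Set $\beta_i=\infty$ if she is never asked to open. Her list and the bids inside it are fixed before she opens, and her commitment is perfectly hiding. This gives the independence, and shows that $v_i=\beta_i$ has probability zero.

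Concealment can only lower her threshold. So if $v_i>\beta_i$, she is owed the item at a price of at most $\beta_i$, and the auctioneer must serve her or default. If $v_i<\beta_i$, serving her requires at least one concealment and a price between $r_i$ and $v_i$. ∎

All our positive results come from the next lemma. Think of $c_i$ as the shadow cost of serving buyer $i$.

**Lemma 3.3.** *Let $f(m,D_i)\ge r_i$. Let $\psi_i=\psi_i(v_i)$ have an integrable positive part and satisfy $\psi_i(v_i)\ge v_i-r_i$ for $v_i\ge r_i$. Let $c_i=c_i(\vec v)\ge0$ be integrable. Suppose that for all $i$, all $v_{-i}$, and all $\beta\ge r_i$ with $Q_i(\beta)>0$,*

$$\mathbb E_{v_i}\big[\max\{\beta-c_i,\,-L_i\}\;\big|\;v_i>\beta\big]\ \le\ \mathbb E_{v_i}\big[(\psi_i-c_i)^+\;\big|\;v_i>\beta\big].\tag{$\star$}$$

*Then every reasonable deviation earns at most*

$$\mathbb E\Big[\sum_i c_ix_i+\sum_i(\psi_i-c_i)^+\Big].\tag{3}$$

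*Proof.* By Lemma 3.2, $P_i-c_ix_i$ is at most $\max\{\beta_i-c_i,-L_i\}$ when $v_i>\beta_i$, and at most $(\psi_i-c_i)^+$ otherwise. Condition on $(\beta_i,v_{-i})$ and apply $(\star)$. This gives $\mathbb E[P_i-c_ix_i]\le\mathbb E[(\psi_i-c_i)^+]$. Now sum over $i$. ∎

We can now state the results. For $\eta>0$, define

$$L_\eta(r):=\eta+r\ln^+\frac{r}{e\eta}.$$

**Theorem 3.4.** *Let $f(m,D_0)\ge r(D_0)$ for all $m$ and $D_0$. Let $L:(0,\infty)\to[0,\infty)$ be nondecreasing, and put $\eta=L(0+)$. Then $\mathrm{DRA}(f)$ is credible with compensation $L_i=L(r_i)$ for every MHR instance if and only if $\eta>0$ and $L\ge L_\eta$. The condition is necessary for every $f$, and already for two exponential buyers.*

**Corollary 3.5.** *With $f$ as above, a flat compensation $L$ makes $\mathrm{DRA}(f)$ credible for all MHR instances with reserves at most $R$ if and only if $L\ge R/e$.*

Thus the compensation cannot be scale-free, although the fine can. There must be a positive floor even for buyers with negligible reserves, and lowering the floor raises what is owed to buyers with large reserves. Symmetry can remove the need for compensation altogether.

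**Theorem 3.6.** *Let the buyers be i.i.d. from an MHR distribution $D_0$ whose density is nonincreasing above its reserve $r$. Let $f(m,D_0)\ge r$ for all $m$. Then $\mathrm{DRA}(f)$ is credible with zero compensation, for every $n$.*

For a differentiable density we have $\varphi'=2+Qg'/g^2$. So above the reserve the hypothesis says $1\le\varphi'\le2$. The exponential and uniform distributions are the two extremes.

**Theorem 3.7.** *For every $k>1$ there is an MHR distribution with $\varphi'\equiv1+k$ such that, for two i.i.d. buyers and every $f$, $\mathrm{DRA}(f)$ is not credible with zero compensation.*

**Proposition 3.8.** *If all $D_i$ are MHR and $f(m,D_i)\ge r_i$, then $\mathrm{DRA}(f)$ is $(1/e)$-credible with zero compensation.*

We do not claim that this constant is tight.

**Theorem 3.9.** *Let $0<\alpha<1$.*

1. *If all $D_i$ are $\alpha$-strongly regular, $f(m,D_i)\ge r_i$ and $L_i\ge\max_jr_j$, then $\mathrm{DRA}(f)$ is $(1-\alpha)$-credible with compensation $(L_i)$.*
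2. *There is an unbounded $\alpha$-strongly regular $D_0$ with the following property. For every $f$, every finite $L$ and every $\varepsilon<1-\alpha$, $\mathrm{DRA}(f)$ is not $\varepsilon$-credible with flat compensation $L$ for $D_0^n$, once $n$ is large enough.*

## 4 Example: Overbooking Two Exponential Buyers

The optimal auction sometimes sells to one buyer for less than another would have paid. An auctioneer who can default recovers part of that difference.

**Lemma 4.1.** *Let buyers 1 and 2 be exponential with means $\lambda$ and $\mu$, and put $a=\mu+L_2$. If $a<\lambda$ and*

$$L_1<a+\lambda\ln\frac{\lambda}{ea},\tag{4}$$

*then no $\mathrm{DRA}(f)$ is credible with compensation $(L_1,L_2)$.*

*Proof.* The virtual values are $v_1-\lambda$ and $v_2-\mu$, and the reserves are $\lambda$ and $\mu$. For a large $T>\mu$, the auctioneer proceeds as follows.

- He forwards buyer 1's commitment to buyer 2, and has buyer 2 open.
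- If $v_2\le T$, he finishes honestly.
- If $v_2>T$, he forwards nothing to buyer 1, and has her open. If both buyers are then owed the item, he defaults on whichever one leaves him more money.

Nothing is concealed, so $f$ plays no role. Fix $v_2=y>T$, and let $u=v_1-\lambda$. We compare the deviation with honest play.

If $u<0$, both sell to buyer 2 at price $\mu$.

If $0<u<y-\mu$, honest play earns $\mu+u$. Under the deviation, buyer 1 is owed the item at price $\lambda$ and buyer 2 at price $\mu+u$. It earns $\max\{\lambda-L_2,\ \mu+u-L_1\}$, so the gain is

$$G(u)=\max\{\lambda-a-u,\,-L_1\}=(\lambda-a-u)+\big(u-(\lambda-a+L_1)\big)^+.$$

If $u>y-\mu$, honest play earns $\lambda+y-\mu$ and the deviation earns $\lambda$. The loss is at most $u$.

Conditioned on $u>0$, the variable $u$ is exponential with mean $\lambda$. So as $y\to\infty$, the expected gain conditioned on $u>0$ tends to

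$$\mathbb E[G(u)]=-a+\lambda\,e^{-(\lambda-a+L_1)/\lambda}.$$

This is positive exactly when (4) holds. For large $T$, the expected gain is therefore positive for every $y>T$. ∎

With zero compensation the limit is $\lambda(e^{\mu/\lambda-1}-\mu/\lambda)$, which is positive whenever $\mu<\lambda$. So free defaults are profitable against *any* two exponential buyers with different means.

*Proof of necessity in Theorem 3.4 and Corollary 3.5.* Let $\mu\downarrow0$ in Lemma 4.1, so that $a=\mu+L(\mu)\to\eta$. If $\eta=0$, the right side of (4) tends to infinity for any fixed $\lambda$, and credibility fails.

If $\eta>0$ and $\lambda>e\eta$, credibility forces $L(\lambda)\ge\eta+\lambda\ln\frac\lambda{e\eta}$. For $\lambda\le e\eta$, monotonicity gives $L(\lambda)\ge\eta=L_\eta(\lambda)$.

For the corollary, take $\lambda=R$. If $L<R/e$, then (4) holds for all small $\mu$. ∎

## 5 Compensation $L_\eta$ Suffices for MHR Distributions

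We now show that no deviation needs more compensation than this two-buyer attack. Fix $\eta>0$, write $\varphi_i$ for $\varphi_i(v_i)$, and let $M_i=\max\{0,\max_{j\ne i}\varphi_j\}$. Our shadow costs are

$$c_i=K(\varphi_i^+,M_i),\qquad K(s,t):=\min\big\{\max\{s,t\},\ \min\{s,t\}+\eta\big\}.\tag{5}$$

The first lemma shows that these costs make the bound (3) at most the honest revenue.

**Lemma 5.1.** *For every value profile and every feasible allocation,*

$$\sum_ic_ix_i+\sum_i(\varphi_i-c_i)^+\le\max_i\varphi_i^+.$$

*Proof.* If no virtual value is positive, every term is zero. Otherwise let $w$ have the largest virtual value, so that $c_w=\min\{\varphi_w,M_w+\eta\}\le\varphi_w$. For $j\ne w$ we have $c_j=\min\{\varphi_w,\varphi_j^++\eta\}$, and hence $\varphi_j\le c_j\le c_w$. The first sum is thus at most $c_w$, and the second equals $\varphi_w-c_w$. ∎

It remains to verify $(\star)$. We need one elementary inequality.

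**Lemma 5.2.** *If $0<s\le1/e$, $0<\theta\le1$ and $t\ge0$, then $e(s+\theta t)\le e^{\theta s+t}$.*

*Proof.* If $\theta\le1/e$, the left side is at most $1+t\le e^t$. Otherwise put $\tau=\ln(1/\theta)\in[0,1]$. Since $e^y\ge ey$ for all $y$,

$$e^{\theta s+t}=\theta\,e^{\theta s+t+\tau}\ge e(\theta t+\theta^2s+\theta\tau).$$

So it suffices that $\theta\tau\ge s(1-\theta^2)$, which says $\tau\ge2s\sinh\tau$. By convexity, $2\sinh\tau\le(e-1/e)\tau\le e\tau$ on $[0,1]$. ∎

**Lemma 5.3.** *If $D_i$ is MHR and $L_i\ge L_\eta(r_i)$, then the costs (5) satisfy $(\star)$ with $\psi_i=\varphi_i$.*

*Proof.* Drop the subscript $i$. The left side of $(\star)$ is nonincreasing in $L$, so we may assume $L=L_\eta(r)$. Put $\rho=\max\{r,e\eta\}$ and $\ell=L-\eta\ge0$. Then

$$e^{-\ell/\rho}=e\eta/\rho.\tag{6}$$

Fix $v_{-i}$ and $\beta$, and condition throughout on $v>\beta$. Define

$$X=\varphi(v)-\beta,\qquad \pi(t)=\mathbb E[(X-t)^+],\qquad q(z)=\Pr[v>\beta+z].$$

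The function $\pi$ is convex, nonincreasing and 1-Lipschitz. The hazard rate is at least $1/\rho$, so $q(z)\le e^{-z/\rho}$ for $z\ge0$.

By (2), $\mathbb E[(X-t)\,I(v>\beta+z)]=(z-t)q(z)$ for $z\ge0$. In particular $\mathbb E[X]=0$. Since $\varphi$ is increasing, the event $X>t$ is an upper interval of values. Therefore

$$\pi(t)=\max_{z\ge0}\,(z-t)\,q(z).\tag{7}$$

Let $d=M-\beta$. Since $\varphi(v)\ge0$, we have $c-\beta=\kappa(X)$, where

$$\kappa(x)=K(x,d)=x+\eta-(x-d+\eta)^++(x-d)^+-(x-d-\eta)^+.$$

Also $(\varphi-c)^+=(X-d-\eta)^+$, and $\max\{\beta-c,-L\}=-\kappa(X)+(\kappa(X)-L)^+$. Taking expectations, $(\star)$ is equivalent to

$$\mathbb E\big[(\kappa(X)-L)^+\big]\ \le\ \eta-\pi(d-\eta)+\pi(d).\tag{8}$$

The left side is what the option to default is worth at the price $\beta$. The right side is the slack that $(\star)$ would have without that option. There are three cases.

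*Case 1: $d\le\ell$.* Here $\kappa\le d+\eta\le L$, so the left side of (8) is zero. The right side is nonnegative because $\pi$ is 1-Lipschitz.

*Case 2: $d\ge L$.* Here $\ell\le d-\eta$, and

$$(\kappa(x)-L)^+=(x-\ell)^+-(x-d+\eta)^++(x-d)^+-(x-d-\eta)^+.$$

So (8) says $\pi(\ell)-\pi(d+\eta)\le\eta$. By (7) and (6),

$$\pi(\ell)\le\max_{z\ge\ell}\,(z-\ell)e^{-z/\rho}=\frac\rho e\,e^{-\ell/\rho}=\eta.$$

*Case 3: $\ell<d<L$.* Write $d=\ell+\theta\eta$ with $0<\theta<1$. Now $(\kappa(x)-L)^+=(x-L)^+-(x-d-\eta)^+$. The interval $[L,d+\eta]$ is the rightmost $\theta$-fraction of $[d,d+\eta]$. By convexity, the left side of (8) is

$$\pi(L)-\pi(d+\eta)\le\theta\big(\pi(d)-\pi(d+\eta)\big)\le\theta\,\pi(d).$$

It therefore suffices to show that

$$\pi(d-\eta)-(1-\theta)\pi(d)\le\eta.\tag{9}$$

Let $z$ attain the maximum in (7) for $t=d-\eta$, and put $u=z-d$. Then $\pi(d-\eta)=(\eta+u)q(z)$. If $u\le0$, this is at most $\eta$ and (9) follows.

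If $u>0$, use $\pi(d)\ge u\,q(z)$. With $s=\eta/\rho\le1/e$ and $t=u/\rho$, the left side of (9) is at most

$$(\eta+\theta u)\,q(z)\le(\eta+\theta u)\,e^{-(\ell+\theta\eta+u)/\rho}=\eta\cdot e(s+\theta t)\,e^{-(\theta s+t)}\le\eta.$$

The equality is (6), and the last step is Lemma 5.2. ∎

*Proof of sufficiency in Theorem 3.4 and Corollary 3.5.* By (1) and Lemma 5.3, Lemma 3.3 applies with $\psi_i=\varphi_i$. By Lemma 5.1, every reasonable deviation earns at most $\mathbb E[\max_i\varphi_i^+]=\mathrm{Rev}(D)$. For the corollary take $\eta=R/e$, and note that $L_\eta(r)=\eta$ for all $r\le R$. ∎

The proof used only Lemma 3.2. So it also covers an auctioneer who can compute each buyer's price as an arbitrary function of all the other bids. The attack of Section 4 uses much less than this and still needs the same compensation.

## 6 Extensions and Limitations of Free Defaults

### 6.1 Identically Distributed Buyers

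With zero compensation, our shadow cost must stay below the winner's price. It must also approach that price as the winner's value becomes extreme, or else a low quote to the runner-up would be a free option. The following lemma makes room for such a cost.

**Lemma 6.1.** *For an MHR distribution and $r\le s\le v<b$,*

$$Q(v)\Big(\frac1{g(v)}-\frac1{g(s)}\Big)\le v-s.$$

*Proof.* We have $Q(v)/g(s)=\frac{Q(v)}{Q(s)h(s)}\ge\frac{Q(v)}{Q(s)h(v)}$. Also $Q(v)/Q(s)=\exp(-\int_s^vh)\ge1-(v-s)h(v)$. So the left side is at most $\frac1{h(v)}\big(1-\frac{Q(v)}{Q(s)}\big)\le v-s$. ∎

*Proof of Theorem 3.6.* Let $v_{(1)}$ be the highest value. Let $s$ be the larger of $r$ and the second-highest value, with $s=r$ if $n=1$. Give all buyers the same cost

$$c=s-\frac{Q(v_{(1)})}{g(s)}\quad\text{if }v_{(1)}>r,\qquad c=0\quad\text{otherwise}.$$

When $v_{(1)}>r$, we have $0\le\varphi(s)\le c\le\varphi(v_{(1)})$. The middle inequality holds because $Q(v_{(1)})\le Q(s)$, and the last is Lemma 6.1. Hence $c+\sum_i(\varphi_i-c)^+=\max_i\varphi_i^+$ almost surely. By Lemma 3.3, it suffices to prove $(\star)$ with $L_i=0$.

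Fix $v_{-i}$, write $v=v_i$, and let $y=\max\{r,\max_{j\ne i}v_j\}$. We must show that

$$\mathbb E[(\beta-c)^+I(v>\beta)]\le\mathbb E[(\varphi(v)-c)^+I(v>\beta)].\tag{10}$$

For $v>y$ we have $c=y-Q(v)/g(y)\le y$. So if $\beta\ge y$, the left side of (10) is $\mathbb E[(\beta-c)I(v>\beta)]$. By (2) this equals $\mathbb E[(\varphi(v)-c)I(v>\beta)]$, and (10) follows.

Now let $\beta<y$, and put $\Delta=y-\beta$ and $B=Q(y)$. By (2) and the substitution $w=Q(v)$, the right side of (10) is at least

$$\mathbb E[(y-c)I(v>y)]=\int_0^B\frac w{g(y)}\,dw.\tag{11}$$

The values $v>y$ contribute to the left side exactly

$$\int_0^B\Big(\frac w{g(y)}-\Delta\Big)^+dw.\tag{12}$$

For $\beta<v<y$, we have $c=s-B/g(s)$ with $v\le s\le y$. The density is nonincreasing and $B\le Q(s)$, so Lemma 6.1 gives $B\big(\frac1{g(s)}-\frac1{g(v)}\big)\le s-v$. That is, $c\ge v-B/g(v)$. These values therefore contribute at most

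$$\int_\beta^y\big(B-(v-\beta)g(v)\big)^+dv\ \le\ \int_0^\Delta\big(B-z\,g(y)\big)^+dz\ =\ \int_0^B\min\Big\{\frac w{g(y)},\Delta\Big\}dw.\tag{13}$$

The inequality uses $g(v)\ge g(y)$. For the equality, both integrals are the area of $\{(w,z):0<z<\Delta,\ z\,g(y)<w<B\}$. Finally, (12) and the right side of (13) add up to (11). ∎

### 6.2 Limits for Increasing Densities

For uniform values, the inequality in (13) is tight. We now show that a density that grows near the top of its support can make overbooking profitable. The auctioneer pools a short interval of values, which costs little, and then uses a fallback quote to undo part of the pooling.

*Proof of Theorem 3.7.* Let $Q(v)=(1-v)^{1/k}$ on $[0,1)$. Then $\varphi(v)=(1+k)v-k$, so the distribution is MHR. Fix $p\in(r,1)$. For small $\Delta,\xi>0$, put $t=1-\xi^k$, so that $Q(t)=\xi$ and $p+2\Delta<t$. Define the nondecreasing function

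$$\sigma(v)=\begin{cases}p&\text{if }p\le v<p+2\Delta,\\ t&\text{if }v\ge t,\\ v&\text{otherwise.}\end{cases}$$

Let $\mathcal A$ be the truthful auction that serves buyer 2 if $v_2>\max\{r,\sigma(v_1)\}$, and otherwise serves buyer 1 if $v_1>r$. Apart from ties, it differs from the optimal allocation only when both values lie in $[p,p+2\Delta)$ or both lie in $[t,1)$. By Theorem 2.1, it loses at most $C(\Delta^3+\xi^{2+k})$ in revenue, where $C$ depends only on $k$ and $p$.

The auctioneer can impose buyer 2's price in $\mathcal A$ before he knows $v_1$. Let $\chi(v)=\varphi(\sigma(v))$ on $[0,1)$, and $\chi(v)=\varphi(t)+v-1$ for $v\ge1$. Then $\chi$ is nondecreasing, and $v-\chi(v)$ lies between two positive constants. So the distribution $D'$ with hazard rate $1/(v-\chi(v))$ is regular and has virtual value $\chi$. The deviation is as follows.

- He shows buyer 2 the commitment of buyer 1, labelled $D'$, and has buyer 2 open.
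- If $v_2\le t$, he shows buyer 1 one fake bid, equal to her threshold in $\mathcal A$.
- If $v_2>t$, he shows buyer 1 one fake bid, equal to $p+\Delta$.
- He has buyer 1 open, and conceals nothing. If both buyers are owed the item, he serves the one with the higher price and defaults on the other.

When $v_2\le t$, the outcome is that of $\mathcal A$. When $v_2>t$, buyer 2 is always owed the item at her price in $\mathcal A$, so the revenue is at least that of $\mathcal A$. If in addition $p+\Delta<v_1<p+2\Delta$, the revenue is $p+\Delta$ instead of $p$. The gain over $\mathcal A$ is thus at least $C'\xi\Delta^2$, where $C'>0$ depends only on $k$ and $p$.

Take $\Delta=\delta\xi$ with $\delta=C'/(2C)$. The gain over honest play is at least $\frac12C'\delta^2\xi^3-C\xi^{2+k}$. Since $k>1$, this is positive for small $\xi$. ∎

### 6.3 A Bound for All MHR Instances

*Proof of Proposition 3.8.* Every constant cost $c\ge0$ satisfies $(\star)$ with $L_i=0$. Indeed, (2) and Jensen's inequality give $(\beta-c)^+\le\mathbb E[(\varphi_i-c)^+\mid v_i>\beta]$.

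Let $N(t)=\sum_i\Pr[\varphi_i>t]$ and $c=\inf\{t\ge0:N(t)\le1\}$. By Lemma 3.3, every reasonable deviation earns at most

$$c+\int_c^\infty N(t)\,dt=\int_0^\infty\min\{1,N(t)\}\,dt.$$

By independence, $\Pr[\max_i\varphi_i>t]\ge1-e^{-N(t)}\ge(1-1/e)\min\{1,N(t)\}$. Integrating over $t\ge0$ shows that the bound is at most $\mathrm{Rev}(D)/(1-1/e)$. ∎

## 7 Defaults with $\alpha$-Strongly Regular Distributions

For unbounded $\alpha$-strongly regular values, [FW20] achieve $\varepsilon$-credibility for every $\varepsilon>0$ with fines that grow with the length of a buyer's list. This works because an auctioneer who may never default is forced to show long lists. With finite compensation he can show short lists and accept an occasional double booking.

*Proof of Theorem 3.9.* For part 1, let $\psi_i=\varphi_i/\alpha$, which meets the requirement of Lemma 3.3 by (1). Use the costs (5) with $\psi$ in place of $\varphi$, and with $\eta=\max_jr_j$. Lemma 5.1 holds unchanged for $\psi$, so (3) is at most $\mathrm{Rev}(D)/\alpha$.

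To check $(\star)$, condition on $v_i>\beta$. Put $X=\psi_i-\beta$, $d=M_i-\beta$ and $\kappa=c_i-\beta=K(X,d)$. Then $\mathbb E[X]\ge0$ by (2), and $X>-\eta$ by (1).

- If $d>0$, then $\kappa>0$, and the left side of $(\star)$ is nonpositive.
- If $d\le0$, then $\kappa\le\eta\le L_i$. The left side is $\mathbb E[-\kappa]\le\mathbb E[X-\kappa]\le\mathbb E[(\psi_i-c_i)^+]$.

For part 2, let $\gamma=1/(1-\alpha)$, and let $D_0$ have $Q(v)=v^{-\gamma}$ on $[1,\infty)$. Then $\varphi(v)=\alpha v$. With $Z_n=n^{-1/\gamma}\max_iv_i$, we have $\mathrm{Rev}(D_0^n)=\alpha n^{1/\gamma}\,\mathbb E[Z_n]$.

The probability $\Pr[Z_n>y]$ is at most $\min\{1,y^{-\gamma}\}$, and it tends to $S(y):=1-\exp(-y^{-\gamma})$. By dominated convergence, $\mathbb E[Z_n]\to\int_0^\infty S$. Since $\alpha/(1-\varepsilon)<1$, we can choose $\delta>0$ and an integer $J$ with

$$\delta\sum_{j=1}^JS(j\delta)>\frac{\alpha}{1-\varepsilon}\int_0^\infty S.\tag{14}$$

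Let $p_j=j\delta n^{1/\gamma}$, and take $n$ large enough that $p_1\ge1$. The auctioneer shows every buyer only the $J$ fake bids $p_1,\dots,p_J$, labelled $D_0$, and has all buyers open. If the highest value exceeds $p_1$, he serves that buyer, concealing the fake bids above her value. He opens all fake bids to every other buyer, and defaults on those whose values exceed $p_J$.

His expected sale price is $n^{1/\gamma}\delta\sum_j\Pr[Z_n>j\delta]$. He pays at most $J\,f(J+1,D_0)$ in fines. His expected compensation is at most $L\,nQ(p_J)=L\,(J\delta)^{-\gamma}$. Neither cost depends on $n$. By (14), he earns more than $\mathrm{Rev}(D_0^n)/(1-\varepsilon)$ for all large $n$. ∎

Every list in this attack has length $J+1$. So letting the compensation depend on the length of a buyer's list would not help.

## A Matroid Constraints

Suppose that the served buyers must form an independent set of a loopless matroid. Along with her list, each buyer is told a matroid on that list, possibly a false one. She is owed service at her threshold price if she belongs to the independent set of opened bids with the largest virtual surplus. Each served buyer receives her own fine for every concealed commitment on her list. Deleting elements of a matroid cannot raise a threshold, so Lemmas 3.2 and 3.3 still hold.

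**Proposition A.1.** *In this auction, let all $D_i$ be MHR and let $f(m,D_i)\ge r_i$. If $L_i\ge L_\eta(r_i)$ for all $i$ and some $\eta>0$, then no reasonable deviation earns more than the optimal revenue.*

*Proof.* Let $W$ be the true independent set of largest virtual surplus, which is almost surely unique. Let $M_i\ge0$ be the infimum of the virtual values at which $i$ would belong to $W$, given $v_{-i}$. Define $c_i$ by (5). Lemma 5.3 used only that $M_i$ does not depend on $v_i$, so $(\star)$ holds.

For $i\in W$ we have $c_i=\min\{\varphi_i,M_i+\eta\}\le\varphi_i$. For $j\notin W$ we have $c_j=\min\{M_j,\varphi_j^++\eta\}\ge\varphi_j$. Hence $\sum_i(\varphi_i-c_i)^+=\sum_{i\in W}(\varphi_i-c_i)$.

Fix $j\notin W$. If $W+j$ is independent, then $M_j=0$ and $c_j=0$. If $W-i+j$ is independent for some $i\in W$, then comparing it with $W$ gives $M_j\le\varphi_i$ and $\varphi_j^+\le M_i$. Thus $c_j\le c_i$.

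By the exchange criterion for matroids, $W$ is also a maximum-weight independent set for the nonnegative weights $c_i$. So $\sum_ic_ix_i\le\sum_{i\in W}c_i$, and (3) is at most $\mathbb E[\sum_{i\in W}\varphi_i]$, which is the optimal revenue. ∎
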